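\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{exmp}{Example}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\RM}{\mathrm{RM}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\rk}{rank}

\begin{document}
\title{1-Step Majority-Logic Decoding of Reed--Muller Codes up to Half the Distance with $O(d^3\log n)$ Signed Votes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ly and Soljanin recently gave a one-step majority-logic decoder for every binary Reed--Muller code. For length $n$ and minimum distance $d$, it corrects $d/4$ errors or $d-1$ erasures, using up to $n^{\Theta(\log n)}$ votes per symbol. We show that one step and polynomially many votes attain the full correction capability of the code, provided that votes are \emph{signed}: a parity sum may be inverted before it enters the majority gate. For every order, $O(d^3\log n)$ votes per symbol correct any $t$ errors and $s$ erasures with $2t+s<d$. For $2t+s\le(1-\gamma)d$, only $O(\gamma^{-2}d\log n)$ votes are needed, which for fixed $\gamma\le1/2$ is optimal within a factor $O(\log d)$. The correct value wins by a fraction $\Omega(1-(2t+s)/d)$ of the votes, which is optimal within a constant factor. Inversion cannot be dropped from these bounds: without it, $4n/d-1$ votes are necessary already at $2t+s=3d/4$. The votes are chosen once, at random, and then work for all patterns in the stated range. The implied constants are absolute but very large.
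\end{abstract}

\section{Introduction}
A majority-logic decoder estimates a symbol from several parity sums of the received word, each of which determines that symbol when there is no noise~\cite{Reed,Massey}. Its delay is governed by the number of layers of majority gates. For the Reed--Muller (RM) code $\RM(r,m)$, of length $n=2^m$ and distance $d=2^{m-r}$, Reed's algorithm corrects $d/2-1$ errors with $r+1$ layers~\cite{Reed}. Chen showed how to reduce this to two layers~\cite{Chen}, and Bertram, Hauck and Huber made his circuit smaller~\cite{BHH}. It is natural to ask what is lost by using a single layer.

One line of work on one-step majority-logic decoding (1S-MLD) gives up part of the radius. Rudolph~\cite{Rud67} and Rahman and Blake~\cite{RB} used designs in the dual code to limit the number of votes that errors can corrupt. Building on the recovery sets described in~\cite{LSL}, Ly and Soljanin~\cite{LS} obtained a decoder for all $r<m$. Its votes come from subspaces of dimension $r+1$, and it corrects $d/4$ errors or $d-1$ erasures. They identify $d/4$ as the uniform limit for 1S-MLD by means of the bound $t\le(n-1)/(2(d^\perp-1))$ of~\cite[Ch.~10]{PW}, where $d^\perp$ is the dual distance. That bound is a packing argument for check sums. It does not account for two errors cancelling inside one check, or for inverted votes. A different restriction on its scope is noted in~\cite{DRS}.

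A second line keeps the radius and gives up control of the size. Rudolph~\cite{Rud69} decoded cyclic codes with a single threshold element, and Rudolph and Robbins~\cite{RR} realized any decoding function of a binary linear code as a weighted majority of parity checks. These general representations may involve exponentially many checks. To our knowledge, no one-step decoder of polynomial size was known to reach half the distance for all RM codes.

\paragraph*{\textbf{Our contributions}}
We allow a vote to be inverted, that is, to carry weight $-1$. The decoder still has one layer of parity gates and one majority gate per symbol.
\begin{itemize}
\item \textbf{Error and erasure decoding.} For all $r<m$, a single list of $O(d^3\log n)$ votes per symbol corrects every pattern of $t$ errors and $s$ erasures with $2t+s<d$. For $2t+s\le(1-\gamma)d$, the number drops to $O(\gamma^{-2}d\log n)$ (Theorem~\ref{thm:main}).
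\item \textbf{Optimality.} The voting margin is within a constant factor of the best possible. For fixed $\gamma\le1/2$, the number of votes is within a factor $O(\log d)$ of the best possible (Proposition~\ref{prop:limits}).
\item \textbf{The role of inversion.} Without inverted votes, correcting $d/4$ errors together with $d/4$ erasures takes at least $4n/d-1$ votes. A related bound holds for errors alone beyond $3d/8$ (Proposition~\ref{prop:unsigned}). When $d\ge4$ is polylogarithmic in $n$, inversion thus reduces the number of votes from nearly linear to polylogarithmic.
\end{itemize}
Table~\ref{tab:compare} compares these results with earlier ones. Our construction is randomized, and its constants are far too large for practical use.

Section~\ref{sec:notation} fixes notation. Section~\ref{sec:prelim} recalls RM codes, defines the decoders and proves the lower bounds. Section~\ref{sec:signed} develops the signed combinations of recovery sets from which Section~\ref{sec:decoder} assembles the decoder. Section~\ref{sec:conclusion} lists open questions.

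\begin{table*}[t]
\caption{Majority-logic decoders for $\RM(r,m)$, with $n=2^m$ and $d=2^{m-r}$}
\label{tab:compare}
\centering
\begin{tabular}{llll}
Method & Guarantee & Steps & Characteristics\\ \hline
Reed~\cite{Reed} & $d/2-1$ errors & $r+1$ & All parameters\\
Chen~\cite{Chen}, Bertram et al.~\cite{BHH} & $d/2-1$ errors & 2 & $r\le m/2$\\
Rudolph and Robbins~\cite{RR} & $d/2-1$ errors & 1 & Weighted votes, possibly exponentially many\\
Ly and Soljanin~\cite{LS} & $d/4$ errors, or $d-1$ erasures & 1 & Up to $\Theta(2^{(r+1)(m-r-1)})$ votes per symbol, none inverted\\ \hline
This paper & $2t+s<d$ & 1 & $O(d^3\log n)$ signed votes per symbol\\
This paper & $2t+s\le(1-\gamma)d$ & 1 & $O(\gamma^{-2}d\log n)$ signed votes per symbol
\end{tabular}
\end{table*}

\section{Basic Definitions and Notations}\label{sec:notation}
Throughout, $V=\F^m$, $n=2^m$, $k=m-r\ge1$ and $d=2^k$. We identify a binary word indexed by $V$ with its support. The sum of two sets is their symmetric difference, and their distance is the size of that sum. For a subspace $U$, put $U^\circ=U\setminus\{0\}$. A $j$-flat is a coset of a $j$-dimensional subspace.

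The rank of a set is the dimension of its linear span. We write $\zeta_j(S)$ for the least number of points whose removal from $S$ leaves rank at most $j$, and we abbreviate $\zeta=\zeta_k$. For a linear map $H$, let $H_*S$ be the set of points with an odd number of preimages in $S$. This operation does not increase sizes, distances or ranks.

Let $W_c$ denote the kernel of a uniformly random linear map from the ambient space to $\F^c$. Then
\begin{equation}\label{eq:contain}
\Pr[S\subseteq W_c]=2^{-c\rk S}.
\end{equation}
In particular, distinct nonzero points fall in $W_c$ pairwise independently. If $0\notin S$, the variance of $|S\cap W_c|$ is therefore at most its mean.

\section{Reed--Muller Codes Preliminaries}\label{sec:prelim}
\subsection{Reed--Muller Codes and Their Geometry}
The code $\RM(r,m)$ consists of the evaluations on $V$ of the polynomials of degree at most $r$. For a binary space $V'$ of dimension at least $j\ge1$, let $\cC_j(V')$ be the code of all words orthogonal to the polynomials of degree at most $j-1$. By RM duality, $\RM(r,m)=\cC_k(V)$.

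\begin{theorem}[{\cite[Ch.~13]{MS}, \cite{KT}}]\label{thm:weights}
The code $\cC_j(V')$ has minimum distance $2^j$. Its words of weight $2^j$ are the $j$-flats, and they span the code. No word has weight strictly between $2^j$ and $\frac32\,2^j$.
\end{theorem}

A \emph{symbol} is either a codeword coordinate or a message symbol, that is, a coefficient of the encoding polynomial. The coefficient of a monomial of degree $\ell$ is the sum of the codeword over the $\ell$-dimensional coordinate subspace of its variables. The constant coefficient $a_0$ is the coordinate at the origin.

\subsection{1-Step Majority-Logic Decoding}
A \emph{recovery set} for a symbol $a$ is a set $R\subseteq V$ over which every codeword sums to $a$. We do not require $R$ to be minimal.

\begin{definition}
A \emph{vote} for $a$ is a pair $(R,\sigma)$, where $R$ is a recovery set and $\sigma=\pm1$. It is \emph{inverted} if $\sigma=-1$. On a received word $y$, its value is $\sigma(-1)^{|R\cap y|}$, or $0$ if $R$ contains an erased position. A \emph{1S-MLD} is a list of votes, with repetitions allowed. It estimates $(-1)^a$ by the sign of the sum of their values.
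\end{definition}

Let $E$ and $J$ be disjoint sets of errors and erasures. The \emph{margin} of the votes $(R_i,\sigma_i)_{i\le N}$ on this pattern is
\[
\frac1N\sum_{i:\,R_i\cap J=\emptyset}\sigma_i(-1)^{|R_i\cap E|}.
\]
The pattern is corrected for all transmitted codewords exactly when the margin is positive.

\begin{proposition}[Limits for all 1S-MLD]\label{prop:limits}
\leavevmode
\begin{enumerate}
\item[(a)] For every symbol, every 1S-MLD and every $t\le d/2$, some pattern of $t$ errors has margin at most $1-2t/d$.
\item[(b)] If $d\ge4$, a 1S-MLD for $a_0$ that corrects up to $d/2$ erasures has at least $d\log n/(8\log d)$ votes.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) By Theorem~\ref{thm:weights}, the symbol equals $1$ on some codeword $A$ of weight $d$. Split $A$ into $d/2$ pairs, choose $t$ pairs at random, and put an error at a random point of each. Every recovery set meets $A$ in an odd number of points, so it meets some pair in exactly one point. That pair is chosen with probability $2t/d$, and then the vote has conditional mean zero. Hence the expected margin is at most $1-2t/d$.

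(b) Erase the origin. For each surviving recovery set $R$, the indicator $h$ of $R\cup\{0\}$ is a dual codeword, so $h+1$ has degree at most $k-1$ and vanishes at $0$. By Chevalley's theorem, any $b=\lfloor(m-1)/(k-1)\rfloor$ such polynomials have a common nonzero root. Thus one erasure silences any $b$ surviving votes, and $N>(d/2-1)b\ge dm/(8k)$.
\end{proof}

\begin{proposition}[Limits without inversion]\label{prop:unsigned}
Let $d\ge4$, and consider a 1S-MLD for $a_0$ with $N$ votes, none inverted.
\begin{enumerate}
\item[(a)] If it corrects $d/4$ errors together with $d/4$ erasures, then $N\ge4n/d-1$.
\item[(b)] If it corrects up to $(3/8+\tau)d$ errors, where $\tau>0$, then $N\ge\min\{n/d,\ \frac14e^{8\tau^2d}\}$.
\end{enumerate}
\end{proposition}
\begin{proof}
Fix a subspace $U$ of dimension $k-2$. It has $M=4n/d$ cosets. Let $R$ be a recovery set disjoint from $U$, and let $h$ be the indicator of $R\cup\{0\}$. The sum of $h$ over $x+U$ is a $(k-2)$-fold derivative of $h$. It is therefore an affine function of $x$, and it equals $1$ at $x=0$. It vanishes on at most $M/2$ cosets, so
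\[
\sum_{B\ne U}(-1)^{|R\cap B|}\le1,
\]
where $B$ ranges over the cosets of $U$.

For (a), erase $U$ and put errors on a coset $B\ne U$. The margin is at least $1/N$ for each $B$, and these margins sum to at most $1$. Hence $N\ge M-1$.

For (b), put errors on a random coset $B\ne U$ and on a uniformly random subset of $U$. Votes meeting $U$ have mean zero, so the expected margin is at most $1/(M-1)$. By Hoeffding's inequality, there are more than $(3/8+\tau)d$ errors with probability at most $p=e^{-8\tau^2d}$. Thus $(1-p)/N-p\le1/(M-1)$, which gives $1/N\le2p+2/M$.
\end{proof}

\section{Signed Combinations of Recovery Sets}\label{sec:signed}
In this section the symbol is $a_0$, and $E\subseteq V^\circ$ is the set of errors away from the origin. Put
\[
X(E)=d-1-2|E|.
\]
This is the lead that $d-1$ disjoint recovery sets would guarantee. Our aim is to imitate it with overlapping sets.

For a polynomial $h$ of degree at most $k-1$, let $\chi_h(E)=(-1)^{\sum_{x\in E}h(x)}$. We call a real combination $\sum_h\lambda_h\chi_h$ \emph{odd} if all its terms have $h(0)=1$, and \emph{even} if all have $h(0)=0$. Its \emph{cost} is $\sum_h|\lambda_h|$. Under multiplication, parities add and costs are submultiplicative. If $h(0)=1$, the support of $h$ without the origin is a recovery set for $a_0$. An odd function is thus a weighted sum of signed votes.

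We seek an odd function of cost $O(d)$ that is essentially at least $X(E)$. The obstacle is the set of \emph{ties}, where $E$ fills half of a $k$-dimensional subspace. Near a tie, two codewords are almost equally close, and even a small constant relative inaccuracy can change the decision. We first build a function that is exact on ties and errs in the right direction near them. We then build a correction that takes over elsewhere.

\subsection{An Exact Formula for Errors of Low Rank}
The subspace $W_{k-j}$ meets a $k$-dimensional subspace in dimension $j$ or more. We cancel the larger intersections by Richardson extrapolation in the codimension. For $1\le j\le k$, define
\[
Q_j(z)=\sum_{i=0}^{k-j}q_{j,i}z^i=\prod_{l=j+1}^{k}\frac{2^l-z}{2^l-1}.
\]
The coefficients alternate in sign, and $q_{j,0}\ge1$. Evaluating the products at $z=-8$ and $z=-2$ gives
\begin{equation}\label{eq:qbounds}
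\sum_i|q_{1,i}|8^i\le25,\qquad
\sum_i|q_{j,i}|2^i\le1+\frac4{2^j}\quad(j\ge4).
\end{equation}
For the second bound, use $(2^l+2)/(2^l-1)\le(1-3\cdot2^{-l})^{-1}$.

\begin{lemma}[Exact sampling]\label{lem:exact}
Let $A\le V$ have dimension $k$, and let $Y_j$ be a uniformly random $j$-dimensional subspace of $A$. Every real function $\varphi$ on the subspaces of $A$ satisfies
\[
\sum_iq_{j,i}\,\Ex\,\varphi(A\cap W_{k-j-i})=\Ex\,\varphi(Y_j).
\]
\end{lemma}
\begin{proof}
The functions $\varphi(Y)=\mathbf 1[B\le Y]$, for $B\le A$, form a basis. If $\dim B=b$, then by~\eqref{eq:contain} the left side is
\[
2^{-(k-j)b}Q_j(2^b)=\prod_{l=j+1}^k\frac{2^{l-b}-1}{2^l-1}.
\]
This is zero for $j<b\le k$. For $b\le j$, it is the probability that $B$ survives $k-j$ successive passages to a random hyperplane. In both cases it equals $\Pr[B\le Y_j]$.
\end{proof}

Let $P_c(E)=\Ex(-1)^{|E\cap W_c|}$, and define
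\begin{equation}\label{eq:f}
f(E)=(d-1)\sum_{i=0}^{k-1}q_{1,i}P_{k-1-i}(E).
\end{equation}
The indicator of $W_c$ has degree at most $c$, so $f$ is odd and has cost at most $25d$. Lemma~\ref{lem:exact} with $j=1$ shows that
\begin{equation}\label{eq:fexact}
f(E)=X(E)\quad\text{whenever }\rk E\le k.
\end{equation}

\begin{exmp}
For $d=8$ we have $f=(32P_2-12P_1+P_0)/3$. The term $P_2$ is essentially the vote of~\cite{LS}. On three errors $\{x,y,x+y\}$ it points the wrong way, since $P_2=-1/4$. The larger subspaces are always wrong on this pattern: $P_1=P_0=-1$. Inverting $P_1$ turns this into useful information, and $f=1$.
\end{exmp}

\subsection{Errors Close to a Tie}
Assume $k\ge4$. For a set $E$ of nonzero vectors in any binary space, and for $0\le a\le3$, put
\[
T_a(E)=\sum_iq_{1,i}2^{ai}P_{k-1-i}(E).
\]
Then $|T_a|\le25$ by~\eqref{eq:qbounds}. For a nonzero $x\notin E$, let $E/x=H_*E$, where $H$ is the quotient map by $\{0,x\}$. This is again a set of nonzero vectors. Conditioning on $x\in W_c$ gives $P_c(E\cup\{x\})=P_c(E)-2^{1-c}P_c(E/x)$, and hence
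\begin{equation}\label{eq:dc}
T_a(E\cup\{x\})=T_a(E)-\tfrac4d\,T_{a+1}(E/x)\qquad(a\le2).
\end{equation}
This is deletion--contraction for a specialization of the Tutte polynomial, a standard tool for determining signs~\cite{JS}. It shows that changing one point changes $T_0$, $T_1$ and $T_2$ by at most $100/d$. With~\eqref{eq:fexact}, this yields
\begin{equation}\label{eq:crude}
|f(E)-X(E)|\le102\,\zeta(E).
\end{equation}
Let $G=Q_1(2)-T_1$, where $Q_1(2)=d/(2(d-1))$. By~\eqref{eq:dc},
\begin{equation}\label{eq:step}
(f-X)(E\cup\{x\})=(f-X)(E)+\tfrac{4(d-1)}d\,G(E/x).
\end{equation}

\begin{lemma}\label{lem:signs}
\leavevmode
\begin{enumerate}
\item[(a)] If $\rk E\le k-1$, then $G(E)=0$.
\item[(b)] Let $E\subseteq A^\circ$, where $\dim A=k$. If $\bar E=A^\circ\setminus E$ has distance at least $\theta d$ from every linear function on $A$, then
\[
G(E)\ge\frac d{d-1}\Big(\frac\theta{10}-\frac{X(E)}d\Big).
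\]
\item[(c)] If $E$ is within distance $d/400$ of $U^\circ$ for a subspace $U$ of dimension $k-1$, then $T_2(E)\ge1/4$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider the signed measure on subspaces that gives weight $q_{1,i}2^i$ to the distribution of $W_{k-1-i}$. The subspaces containing a fixed set of rank $b$ have total mass
\[
m_b=2^{-(k-1)b}Q_1(2^{b+1}).
\]
Thus $m_0=Q_1(2)$ and $m_1=\dots=m_{k-1}=0$. Part (a) follows from the expansion
\[
(-1)^{|E\cap W|}=\sum_{S\subseteq E}(-2)^{|S|}\mathbf 1[S\subseteq W].
\]

For (b), let $\nu(Y)$ be the mass of the event $W\cap A=Y$. The M\"obius function of the subspace lattice is $\mu_i=(-1)^i2^{\binom i2}$ on intervals of length $i$. Inversion gives $\nu(Y)=\mu_{k-l}m_k$ when $\dim Y=l\ge1$, and $\nu(\{0\})=m_0+\mu_km_k$. The latter is zero, because every $W$ has codimension less than $k$. This determines $m_k$. Multiplying by the number of $l$-dimensional subspaces, we find that their total mass is $(-1)^{l+1}m_0u_l$, where
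\[
u_l=\prod_{i=1}^l\frac{2-2^{i-k}}{2^i-1}.
\]
Let $\pi_l$ be the probability that $|\bar E\cap Y_l|$ is odd, or equivalently that $|E\cap Y_l|$ is even. Since $\nu$ has total mass $m_0$,
\begin{equation}\label{eq:G}
G(E)=2m_0\Big(1+\sum_{l=1}^k(-1)^lu_l\pi_l\Big).
\end{equation}
Here $1-u_1\pi_1=1-2|\bar E|/d=(1-X(E))/d$.

For $l\ge3$, the set $Y_l^\circ$ is the sum of the $2^{l-1}-1$ punctured two-dimensional subspaces of $Y_l$ through a random point of $Y_l^\circ$. A union bound gives $\pi_l\le(2^{l-1}-1)\pi_2$. Moreover, $u_2\ge1$ and
\[
\sum_{l\ge3\text{ odd}}(2^{l-1}-1)\frac{u_l}{u_2}
\le\frac67+\frac8{217}+\frac{32}{413385}+\dots<\frac9{10}.
\]
So the terms with $l\ge2$ in~\eqref{eq:G} sum to at least $\pi_2/10$.

It remains to show $\pi_2\ge\theta$, which is the analysis of the linearity test~\cite{BCHKS}. Let $\psi$ be $-1$ on $\bar E$ and $1$ elsewhere on $A$. Then
\[
\Ex_{x,y\in A}\,\psi(x)\psi(y)\psi(x+y)=\sum_\xi\hat\psi(\xi)^3\le\max_\xi\hat\psi(\xi),
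\]
which is at most $1-2\theta$. The product equals $1$ when $x,y$ are linearly dependent, so $\pi_2\ge\theta$.

For (c), note that $P_c(U^\circ)=-1$ when $c\le k-2$. Also $P_{k-1}(U^\circ)=2p-1$, where $p>1/4$ is the probability that a random binary square matrix of order $k-1$ is invertible. Since $Q_1(4)=0$, we get $T_2(U^\circ)=2p\,q_{1,0}>1/2$. Changing at most $d/400$ points loses at most $1/4$.
\end{proof}

\begin{lemma}[Quadratic surplus near ties]\label{lem:tie}
Let $\epsilon_0=10^{-7}$ and $c_0=1/8000$. If $k\ge4$, $\zeta(E)\le\epsilon_0d$ and $|X(E)|\le\epsilon_0d$, then
\[
f(E)\ge X(E)+c_0\,\zeta(E)^2/d.
\]
\end{lemma}
\begin{proof}
Write $\zeta=\zeta(E)$.

\emph{Case 1: $E$ has distance more than $d/400$ from $U^\circ$ for every subspace $U$ of dimension $k-1$.} Choose $A$ of dimension $k$ with $|E\setminus A|=\zeta$, and let $E_0=E\cap A$. Then $|X(E_0)|\le3\epsilon_0d$. The set $A^\circ\setminus E_0$ has at least $d/4$ points, and its distance from every nonzero linear function on $A$ is at least $d/400-\zeta$. Lemma~\ref{lem:signs}(b) with $\theta=1/800$ gives $G(E_0)\ge1/8000-3\epsilon_0$.

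Add the points $x\in E\setminus A$ to $E_0$ one at a time. Since $x\notin A$, the set $E_0/x$ is a linearly isomorphic copy of $E_0$. The quotient of the current set differs from it in at most $\zeta$ points, so its $G$-value is at least $1/8000-103\epsilon_0\ge1/16000$. By~\eqref{eq:fexact} and~\eqref{eq:step}, $(f-X)(E)\ge\zeta/8000\ge c_0\zeta^2/d$.

\emph{Case 2: $E$ is within distance $d/400$ of some such $U^\circ$.} Order the set $Z=E\setminus U$. For $x\in Z$, let $E_x$ consist of $E\cap U$ and the points of $Z$ before $x$. Let $Z_x$ be the part of $E_x/x$ outside the image of $U$.

By Lemma~\ref{lem:signs}(a), $G$ vanishes on the part of $E_x/x$ inside the image of $U$. Add the points of $Z_x$ to this part one at a time. By~\eqref{eq:dc}, each addition changes $G$ by $4/d$ times the value of $T_2$ on a second quotient. Both quotient maps are injective on $U$ and do not increase distances. Hence Lemma~\ref{lem:signs}(c) applies at every step, and $G(E_x/x)\ge|Z_x|/d$. Now~\eqref{eq:fexact} and~\eqref{eq:step} give
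\[
(f-X)(E)\ge\frac2d\sum_{x\in Z}|Z_x|.
\]

Call a pair of points of $Z$ \emph{split} if they lie in different cosets of $U$. The sum above counts the split pairs $x'<x$ for which $x+x'$ is not a point of $Z$ before $x$. If a split pair $x'<x$ is not counted, then $\{x',x+x'\}$ is a split pair that is counted. Each counted pair arises in this way at most twice, so at least a third of the split pairs are counted.

For each $x\in Z$, the subspace $U\cup(x+U)$ has dimension $k$ and thus misses at least $\zeta$ points of $Z$. There are therefore at least $|Z|\zeta/2\ge\zeta^2/2$ split pairs. We conclude that $(f-X)(E)\ge\zeta^2/(3d)$.
\end{proof}

\subsection{Errors Far from Low Rank}
We next look at the errors inside a random subspace on which the code has constant distance $D=2^j$. Restrictions of this kind are used in local list decoding and testing of RM codes~\cite{GKZ,BKSSZ}. The following lemma says that such a restriction detects whether $E$ is far from having rank $k$.

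\begin{lemma}[Local to global]\label{lem:global}
For every $\epsilon\in(0,1/2)$ there are $\lambda\in(0,1/10]$ and $j_0$ with the following property. Let $j_0\le j\le k$, $D=2^j$, $E\subseteq V^\circ$ and $|E|\le d$. If $\zeta_j(E\cap W_{k-j})\le2\lambda D$ with probability at least $3/4$, then $\zeta(E)\le\epsilon d$.
\end{lemma}
\begin{proof}
We may assume $|E|>\epsilon d$. Let $a=\lceil8/\epsilon\rceil$ and $\tau=\epsilon/(3a+1)$. Fix an even $b\ge4$ such that $z^{b-2}(1+z)/2\le\epsilon/10$ on $[-1,1-\tau]$. We choose $\lambda$ small and then $j_0$ large, in terms of $\epsilon$ and $b$.

\paragraph*{\textbf{Step 1 (Counting zero sums)}}
For a nonempty set $T$ and a linear form $\xi$, let $\hat T(\xi)=\Ex_{x\in T}(-1)^{\xi(x)}$. Let $p_l(T)$ be the probability that $l$ independent uniform points of $T$ sum to zero. Then
\begin{equation}\label{eq:fourier}
\Phi(T):=\frac{p_b(T)+p_{b+1}(T)}2=\Ex_\xi\,\hat T(\xi)^b\,\frac{1+\hat T(\xi)}2.
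\end{equation}
All terms are nonnegative, so $\Phi(T)\ge2^{-\rk T}$.

Let $S=E\cap W_{k-j}$ and $L=\Ex|S|=|E|D/d>\epsilon D$. By the hypothesis and Chebyshev's inequality, with probability at least $0.7$ the set $S$ contains a set $S_0$ of rank at most $j$ with
\[
|S_0|\ge L-3\lambda D\ge(1-3\lambda/\epsilon)L\ge\epsilon D/2.
\]
Let $N_l(T)$ count the zero-sum $l$-tuples in $T$ that have rank $l-1$. At most $2^l|T|^{l-2}$ zero-sum tuples have smaller rank. By~\eqref{eq:contain}, $\Ex N_l(S)=(D/d)^{l-1}N_l(E)$, so $d\,p_l(E)\ge D\,\Ex N_l(S)/L^l$. We apply this with $l=b$ and $l=b+1$, count only the tuples inside $S_0$, and use $\Phi(S_0)\ge1/D$. The result is
\[
d\,\Phi(E)\ge0.7\Big(1-\frac{3\lambda}\epsilon\Big)^{b+1}\Big(1-\frac{2^{b+3}}{\epsilon^2D}\Big)\ge0.65.
\]

\paragraph*{\textbf{Step 2 (Finding the subspace)}}
Let $\Gamma=\{\xi:\hat E(\xi)\ge1-\tau\}$. Parseval's identity gives $\sum_\xi\hat E(\xi)^2=n/|E|<n/(\epsilon d)$. By the choice of $b$, the forms outside $\Gamma$ contribute at most $0.1/d$ to~\eqref{eq:fourier}. Hence $|\Gamma|\ge0.55\,n/d$.

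Consider the Cayley graph of the span $\langle\Gamma\rangle$ with generating set $\Gamma$. By a union bound, every $\xi$ within distance $3a+1$ of zero has $\hat E(\xi)\ge1-\epsilon>1/2$. By Parseval, this ball has at most $4n/(\epsilon d)<a|\Gamma|$ elements. Suppose some vertex had distance $3a$ from zero. The translates of $\Gamma$ by the vertices at distances $0,3,\dots,3a$ along a shortest path would be $a+1$ disjoint subsets of the ball, which is impossible. Thus $\hat E\ge1-\epsilon$ on all of $\langle\Gamma\rangle$.

The size of $\langle\Gamma\rangle$ is a power of two exceeding $n/(2d)$, so its annihilator $A$ has dimension at most $k$. Averaging $\hat E$ over $\langle\Gamma\rangle$ gives $|E\cap A|\ge(1-\epsilon)|E|$.
\end{proof}

To turn this test into votes of bounded cost, we hash the restriction into a space of bounded dimension. Fix $1\le j\le k$, and put $D=2^j$ and $V'=\F^{3D}$. For $S'\subseteq V'$ and $b\in\{0,1\}$, let $\Delta_b(S')$ be the least size of a set $T\subseteq V'\setminus\{0\}$ with $S'+T+b\{0\}\in\cC_j(V')$. Put
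\[
\alpha=\Delta_1-\Delta_0,\qquad\beta=\Delta_0+\Delta_1-(D-1).
\]
Thus $\alpha$ compares the two possible values of the symbol, while $\beta$ measures how far the two best explanations are from being complementary in a subspace. With $H:V\to V'$ an independent uniformly random linear map, define
\begin{align*}
\rho(E)&=\tfrac1D\,\Ex\,\alpha\big(H_*(E\cap W_{k-j})\big),\\
\beta_i(E)&=\tfrac1D\,\Ex\,\beta\big(H_*(E\cap W_{k-j-i})\big),\\
w(E)&=\textstyle\sum_iq_{j,i}\,\beta_i(E).
\end{align*}

\begin{lemma}\label{lem:local}
The function $\rho$ is odd, $w$ is even, and their costs are bounded in terms of $j$ alone. For $E\subseteq V^\circ$ with $|E|\le d$, the following hold.
\begin{enumerate}
\item[(a)] $\beta_0\ge0$ and $\rho\ge\beta_0+1-2|E|/d-9/(8D)$.
\item[(b)] If $j\ge4$, then $|w|\le3\zeta(E)/d$ and $w\ge\beta_0-8/D$.
\item[(c)] Let $\epsilon,\lambda$ be as in Lemma~\ref{lem:global}, and let $j$ be large enough in terms of $\epsilon$. If $X(E)\ge-\lambda d$ and $\zeta(E)>\epsilon d$, then $\beta_0>\lambda/10$.
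\end{enumerate}
\end{lemma}
\begin{proof}
Both $\alpha$ and $\beta$ are invariant under $\cC_j(V')$. Their Fourier expansions therefore involve only characters $(-1)^{\sum_{u\in S'}p(u)}$ with $\deg p\le j-1$. Adding $\{0\}$ to $S'$ negates $\alpha$ and preserves $\beta$, so $p(0)=1$ for $\alpha$ and $p(0)=0$ for $\beta$. At $S'=H_*(E\cap W_c)$ with $c\le k-j$, such a character equals $\chi_h(E)$, where $h=(p\circ H)\mathbf 1_{W_c}$. Here $\deg h\le k-1$ and $h(0)=p(0)$. The Fourier coefficients depend only on $j$, and $\sum_i|q_{j,i}|\le Q_1(-1)\le25$. This proves the first assertion.

We record some properties of $\alpha$ and $\beta$. If $T^{(0)},T^{(1)}$ attain $\Delta_0,\Delta_1$, then $T^{(0)}+T^{(1)}+\{0\}$ is a nonzero codeword, so $\beta\ge0$. If $S'$ lies in a $j$-dimensional subspace $Y$, the sets $S'\setminus\{0\}$ and $Y^\circ\setminus S'$ show that $\beta(S')=0$. Changing one point changes $\beta$ by at most $2$, so $\beta(S')\le2|S'|$. Adding a punctured $j$-dimensional subspace to $T$ shows that $|\alpha|\le D-1$.

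(a) Let $S=E\cap W_{k-j}$ and $S'=H_*S$. If $0\notin S'$, then $\Delta_0\le|S|$, and so $\alpha\ge\beta+D-1-2|S|$. If $0\in S'$, this inequality fails by at most $2D$. The latter event has probability at most $D2^{-3D}$, and $2D^22^{-3D}\le1/8$. Taking expectations proves (a).

(b) By Lemma~\ref{lem:exact}, $w$ vanishes on sets of rank at most $k$. Changing one point of $E$ changes $\beta_i$ by at most $2^{i+1}/d$. By~\eqref{eq:qbounds}, it changes $w$ by at most $3/d$, which gives the first bound. Also $0\le\beta_i\le2^{i+1}$, $q_{j,0}\ge1$ and $\sum_{i\ge1}|q_{j,i}|2^i\le4/D$, which gives the second.

(c) Suppose $\beta_0\le\lambda/10$. We have $\Ex|S|\le(1+\lambda)D/2$. By Markov's and Chebyshev's inequalities, with probability at least $0.8$ both $\beta(S')\le\lambda D$ and $|S|\le(1/2+\lambda)D$. Given any $S$ of that size, $H$ fails to be injective on its span with probability at most $2^{-2D}$. So with probability at least $3/4$, both inequalities hold and $H$ is injective on the span of $S$. Assume this event. In particular, $0\notin S'$.

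Either $T^{(0)}=S'$ or $|S'|+\Delta_0\ge D$. In both cases $|S'|\le\Delta_0+2\lambda D$, and therefore
\[
|S'|+\Delta_1+1\le D+3\lambda D<3D/2.
\]
By Theorem~\ref{thm:weights}, the codeword $Y=S'+T^{(1)}+\{0\}$ is a $j$-flat through the origin. Moreover,
\[
|S'\setminus Y|=|S'\cap T^{(1)}|=\tfrac12(|S'|+\Delta_1+1-D)\le2\lambda D.
\]
Thus $\zeta_j(S)=\zeta_j(S')\le2\lambda D$. Lemma~\ref{lem:global} now gives $\zeta(E)\le\epsilon d$, a contradiction.
\end{proof}

\section{One-Step Majority-Logic Decoding of RM Codes}\label{sec:decoder}
We correct $f$ by a large multiple of $w^2\rho$. The factor $w^2$ vanishes to second order on ties, so the surplus in Lemma~\ref{lem:tie} can absorb any harm that the correction does near them.

The constants are fixed in the following order. Put $\epsilon=\epsilon_0^2/1000$, take $\lambda$ from Lemma~\ref{lem:global}, and set
\[
K=26\Big(\frac{20}\lambda\Big)^3,\qquad
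\delta=\frac12\min\Big\{\epsilon_0,\ \frac\lambda{20},\ \frac{c_0}{9K}\Big\}.
\]
Then fix $j\ge4$ so large that Lemma~\ref{lem:local}(c) applies and $8/D\le\delta$. For $k\ge j$, the function
\begin{equation}\label{eq:F}
F=f+Kd\,w^2\rho
\end{equation}
is odd and has cost at most $Bd$ for an absolute constant $B$. Finally, fix $d_0\ge2^j$ such that $Bd\,e^{-\delta^2d/2}\le1/8$ for all $d\ge d_0$.

\begin{center}
\fbox{\parbox{0.93\columnwidth}{
\textbf{Box 1: Votes used for the symbol $a_0$}
\begin{itemize}
\item If $d\ge d_0$, take $F$ from~\eqref{eq:F}. If $d<d_0$, take $F=d\rho$, with $\rho$ defined using $j=k$.
\item Expand $F$ without collecting terms. For each term $\lambda_h\chi_h$, give weight $|\lambda_h|$ to the vote with recovery set $\{x\ne0:h(x)=1\}$ and the sign of $\lambda_h$.
\item Give weight $1$ to the vote $(\{0\},+1)$.
\item Draw $N$ votes independently, with probabilities proportional to their weights.
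\end{itemize}}}
\end{center}

\begin{theorem}[Error and erasure correction]\label{thm:main}
There are absolute constants $C,\kappa>0$ such that the following holds for all $0\le r<m$ and $1/d\le\gamma\le1$. Every symbol of $\RM(r,m)$ has a 1S-MLD with at most $C\gamma^{-2}d\log n$ signed votes whose margin is at least
\[
\kappa\Big(1-\frac{2t+s}d\Big)
\]
on every pattern of $t$ errors and $s$ erasures with $2t+s\le(1-\gamma)d$. A randomized algorithm running in expected time polynomial in $n$ produces such decoders for all symbols with probability at least $1-1/n$.
\end{theorem}

\begin{proof}
We first bound $F$ from below, then account for erasures, then pass to arbitrary symbols, and finally sample the votes.

\paragraph*{\textbf{Step 1 (Errors)}}
Let $d\ge d_0$ and $E\subseteq V^\circ$, and write $X=X(E)$ and $\zeta=\zeta(E)$. We claim that
\begin{equation}\label{eq:key}
F(E)\ge X-\frac{X^2}{8d}\quad\text{whenever }X\ge-\delta d.
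\end{equation}
By Lemma~\ref{lem:local}(a,b), both $\rho$ and $w$ are at least $\beta_0-2\delta$. In particular $\rho\ge-2\delta$, and
\begin{equation}\label{eq:harm}
Kd\,w^2\rho\ge-18K\delta\,\zeta^2/d\ge-c_0\zeta^2/d.
\end{equation}
There are three cases.
\begin{itemize}
\item If $\zeta>\epsilon d$, Lemma~\ref{lem:local}(c) gives $w,\rho\ge\lambda/20$. Then $F\ge-25d+26d\ge X$.
\item If $\zeta\le\epsilon d$ and $X\le\epsilon_0d$, Lemma~\ref{lem:tie} and~\eqref{eq:harm} give $F\ge X$.
\item If $\zeta\le\epsilon d$ and $X>\epsilon_0d$, then~\eqref{eq:crude} and~\eqref{eq:harm} give $F\ge X-103\epsilon d\ge X-X^2/(8d)$.
\end{itemize}
This proves~\eqref{eq:key}. For $d<d_0$, Lemma~\ref{lem:local}(a) with $D=d$ gives instead $F(E)\ge X-1/8$ whenever $|E|\le d$.

\paragraph*{\textbf{Step 2 (Erasures)}}
Consider a set $E$ of $t$ errors and a set $J$ of $s$ erasures anywhere in $V$, with $g=d-2t-s\ge1$. Form $E'$ by adding a uniformly random subset of $J$ to $E$ and deleting the origin. A character whose recovery set meets $J$ has mean zero at $E'$. The weighted sum of all the votes in Box~1, counted in favor of the true symbol, is therefore
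\[
\iota+\Ex F(E').
\]
Here $\iota$ is $1$, $-1$ or $0$ according as the origin is correct, in error or erased.

The variable $X(E')$ is its mean $\mu=g-\iota$ plus a sum of at most $d$ independent uniform signs, and $0\le\mu\le\min\{2g,d\}$. Hence
\[
\frac{\Ex X(E')^2}{8d}\le\frac{\mu^2+d}{8d}\le\frac{3g}8,
\]
and $\Pr[X(E')<-\delta d]\le e^{-\delta^2d/2}$. On this last event, the right side of~\eqref{eq:key} is negative and $F\ge-Bd$. For $d\ge d_0$ we conclude that
\[
\iota+\Ex F(E')\ge g-\frac{3g}8-Bd\,e^{-\delta^2d/2}\ge\frac g2.
\]
For $d<d_0$, the same sum is at least $g-1/8\ge g/2$. Only finitely many $k$ have $d<d_0$, so in both cases the total weight in Box~1 is $O(d)$. One random vote thus has expected margin at least $2\kappa g/d$, for an absolute constant $\kappa>0$.

\paragraph*{\textbf{Step 3 (All symbols)}}
Codeword coordinates reduce to $a_0$ by translation. A message symbol is the sum of the codeword over a subspace $U$ of dimension at most $r$. Let $H:V\to V/U$ be the quotient map. Composition with $H$ does not increase degrees, so $H_*$ maps $\cC_k(V)$ into $\cC_k(V/U)$. It turns the message symbol into the coordinate at the origin.

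Apply Box~1 in $V/U$ and replace each recovery set by its preimage. Regard a coset as erased if it contains an erasure, and otherwise as wrong if it contains an odd number of errors. There are at most $s$ erased cosets and at most $t$ wrong ones, so the bound of Step~2 still holds.

\paragraph*{\textbf{Step 4 (Sampling)}}
We use the sampling argument of Bruck and Smolensky~\cite{BS}. Fix a symbol and a pattern with $g\ge\gamma d$. By Hoeffding's inequality, $N$ independent votes have margin below $\kappa g/d$ with probability at most $e^{-N\kappa^2\gamma^2/2}$. There are at most $2n$ symbols and at most $(2n+1)^d$ patterns. Some $N=O(\gamma^{-2}d\log n)$ therefore makes the total failure probability at most $1/n$.

Drawing one vote requires at most three indices $i$, a bounded number of random binary matrices, and at most three entries of fixed Fourier tables. This takes expected polynomial time.
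\end{proof}

Taking $\gamma=1/d$ gives the full correction capability of the code.

\begin{corollary}
For all $0\le r<m$, the code $\RM(r,m)$ has a 1S-MLD with $O(d^3\log n)$ signed votes per symbol that corrects every pattern of $t$ errors and $s$ erasures with $2t+s<d$. In particular, $d/2-1$ errors are corrected by a polynomial-size circuit consisting of one layer of majority gates over one layer of possibly negated parity gates.
\end{corollary}

By Proposition~\ref{prop:unsigned}(a), this number of votes is unattainable for errors and erasures without inversion when $d\ge4$ and $d^4\log n=o(n)$.

\section{Conclusion}\label{sec:conclusion}
With inverted votes, a single layer of majority gates of polynomial size decodes every binary RM code up to its minimum distance, with a margin of optimal order. Three questions remain. First, does the explicit function~\eqref{eq:f} satisfy $f(E)\ge X(E)$ for all $E$? We proved this only for errors of rank at most $k$ and near ties. A positive answer would remove the correction term and its large constants. Second, at the full radius, where between $d\log n/\log d$ and $d^3\log n$ does the optimal number of votes lie? Third, does a number of votes polynomial in $n$ suffice without inversion? Proposition~\ref{prop:unsigned} does not exclude this.

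\end{document}
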